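# On superlinear root-finding methods with one exponential per step: no general convergence in degree at least four

Claude

*Autonomous unpublished manuscript*

**Summary**

We study memoryless iterations in one complex variable for the roots of polynomials of a fixed degree $d\ge4$. An iteration may be a composition of any finite number of steps, each made of arithmetic operations and one exponential whose argument depends on the current point. We prove that if such a method converges superlinearly at the roots of almost every polynomial, then for an open set of polynomials it has an attracting cycle containing no root. This carries McMullen's impossibility theorem from rational methods to this transcendental class. The exponential in a step may be replaced by any transcendental meromorphic function, provided that, generically, no Picard value of that step is a critical point or an essential singularity of the next step.

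**KEYWORDS**

attracting cycle, Böttcher coordinate, exponential formula, general convergence, superlinear convergence, weight function

## 1 | INTRODUCTION

Let $p$ be a monic complex polynomial of degree $d$, and suppose that the equation

$$p(z)=0 \tag{1}$$

is to be solved by an iteration $z_{k+1}=T_p(z_k)$. Chen and Li [1] proposed the exponential formula

$$T_p(z)=z\exp\left\{-\frac{p(z)}{zp'(z)}\right\}, \tag{2}$$

and in [2] they used the derivative-free formula

$$T_p(z)=z\exp\left\{-\frac{p(z)^2}{z\,(p(z)-p(z-p(z)))}\right\}. \tag{3}$$

Śmietański [3] extended (2) to nonsmooth systems and suggested that it can outperform methods of Newton type. His experiments also contain runs that diverged or entered a loop. This raises the question whether some better exponential formula could make such failures negligible.

The corresponding question for rational formulas is due to Smale [4]. A method is *generally convergent* if its iterates tend to a root for an open dense set of pairs $(p,z_0)$. McMullen [5] constructed such a method for $d=3$ and proved that no rational one exists for $d\ge4$. Shub and Smale [6] showed that the obstruction disappears when complex conjugation is allowed. More recent negative results concern particular rational iterations in several variables, namely those of Weierstrass [7] and Ehrlich–Aberth [8].

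McMullen's proof uses Thurston's rigidity theorem for rational maps. Exponential formulas have essential singularities and may have infinitely many singular values, so that proof does not apply. Bifurcations of transcendental maps were analysed by Eremenko and Lyubich [9] and by Astorg, Benini and Fagella [10, 11]. Their results are local in the parameter and concern *natural* families, whose members agree up to quasiconformal changes of variable in the domain and range. The families considered here are not assumed to be natural. We know of no earlier impossibility theorem for a class of this kind.

We prove that, for $d\ge4$, every superlinear method composed of steps with one exponential each has extraneous attracting cycles. The formula may use the coefficients of $p$ in any rational way and may be designed for the particular degree. Other special functions are allowed under a condition on Picard values.

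The key observation is that a step is algebraic along each curve on which the argument of its special function is constant. In the absence of extraneous cycles, this restricts the radius of the Böttcher disc of a root to a countable set of small values. The radius is then bounded below, which contradicts Koebe's theorem when there are four roots. The use of Liouville's theorem on a parameter curve goes back to [5]. Thurston's theorem is not needed.

Section 2 defines the methods and collects the analytic tools. The main theorem is stated and proved in Section 3. Section 4 gives examples and the limits of the result.

## 2 | PRELIMINARIES

We identify monic polynomials of degree $d$ with points of $\mathbb C^d$. A set of polynomials is *thin* if it lies in countably many complex submanifolds, not necessarily closed, of positive codimension. Holomorphic maps may take values in the sphere $\widehat{\mathbb C}$. We write $\mathbb D_r=\{|w|<r\}$, and $\|f'\|$ is the norm of the derivative in the spherical metric.

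A connected Riemann surface is *parabolic* if every subharmonic function on it that is bounded above is constant. Compact surfaces and finite branched covers of $\mathbb C$ are parabolic. Removing a closed countable set preserves connectedness and parabolicity.

A *step* is a function

$$\Phi(p,z)=R\big(p,z,H(S(p,z))\big), \tag{4}$$

where $R(p,z,u)$ and $S(p,z)$ are rational, $R$ depends on $u$, $S$ depends on $z$, and $H$ is a transcendental meromorphic function on $\mathbb C$. The step is *exponential* if $H=\exp$. A *method* is a composition in the variable $z$,

$$T_p=\Phi_{m-1}(p,\cdot)\circ\dots\circ\Phi_0(p,\cdot),\qquad m\ge1 .$$

Each step has its own $R$, $S$ and $H$. A nonconstant rational substep, such as Newton's, can be absorbed into a neighbouring step. The method is *superlinear* if, for almost every $p$, it is holomorphic at each root $a$ and satisfies $T_p(a)=a$ and $T_p'(a)=0$.

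For $p$ outside a thin set, every pole of $S(p,\cdot)$ is an essential singularity of the step. Otherwise $H\circ S$ would solve a polynomial equation with coefficients meromorphic at that pole, and $H$ would be rational. Hence a step takes every value infinitely often, with at most two exceptions, called its *Picard values*.

**Assumption 1** (on a step $\Phi_i$). For all $p$ outside a thin set, no Picard value of $\Phi_i(p,\cdot)$ is a critical point or an essential singularity of $\Phi_{i+1}(p,\cdot)$. Indices are taken modulo $m$.

Besides the classical theorems of Picard, Montel, Koebe and Böttcher, we use three known facts.

**(F1)** A function that is meromorphic outside a compact countable subset of $\widehat{\mathbb C}$, and has an essential singularity, has infinitely many repelling cycles (Bolsch [12]; see also [11, Theorem 2.2]).

**(F2)** Consider meromorphic functions on domains exhausting a Riemann surface, each constant or at most $N$-valent. Some subsequence converges locally uniformly outside a finite set. This is Montel's theorem, applied away from the limits of the preimages of three values.

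**(F3)** A sequence of closed analytic curves with locally bounded area in a complex manifold has a subsequence that converges, locally in the Hausdorff sense, to an analytic curve or to the empty set (Bishop [13]).

The next lemma is a local form of a theorem of Rempe-Gillen and Sixsmith [14, Theorem 1.5], which builds on Bergweiler and Eremenko [15]. We prove the form that we need.

**Lemma 1.** *Let $h$ be meromorphic in a punctured neighbourhood of $0$, with an essential singularity at $0$. Suppose that $h\to v\in\mathbb C$ along a path tending to $0$. Then there are $z_j\to0$ with $h(z_j)\to v$ and $h'(z_j)\to0$.*

*Proof.* Otherwise, for some $\varepsilon>0$, we have $|h'|\ge\varepsilon$ wherever $0<|z|<\varepsilon$ and $|h-v|<\varepsilon$. Choose $r_1,\delta<\varepsilon$ such that $|h-v|>\delta$ on $|z|=r_1$. Put

$$D=\{|w-v|<\delta\},\qquad W=\{0<|z|<r_1:\ h(z)\in D\}.$$

Inverse branches with values in $W$ have derivative at most $1/\varepsilon$. They can therefore be continued along any segment in $D$ until they tend to $0$.

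Call such a branch $\varphi$ *singular at* $b\in D$ if it is defined on a circular sector with vertex $b$ and opening angle $3$, and tends to $0$ at $b$. In polar coordinates $(s,\vartheta)$ at $b$ we have $|\varphi|\le s/\varepsilon$. We may assume that $|\varphi|\ge c>0$ on the outer arc $s=s_0$. Follow a ray inwards until $|\varphi|=r$ for the first time. This happens at some $s\ge\varepsilon r$, so on this part of the ray the Cauchy–Schwarz inequality gives

$$\log^2\frac cr\le\log\frac{s_0}{\varepsilon r}\int\left|\frac{\varphi'}{\varphi}\right|^2s\,ds .$$

Integrate in $\vartheta$. In the metric $|dz|/|z|$, the image of $\varphi$ has area at least $(3-o(1))\log(1/r)$ in the annulus $r<|z|<r_1$. The annulus has area $2\pi\log(r_1/r)$. Hence no three singular branches have disjoint images. In particular, at most two points of $D$ carry singular branches.

Take a smaller disc $D'$ about $v$ that contains no such point except possibly $v$. Inverse branches extend to all discs in $D'\setminus\{v\}$, so $h|_W$ is a covering over $D'\setminus\{v\}$. In any component of this covering, each lift of a sector with vertex $v$ has a limit at $v$.

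If one such limit is nonzero, it is a regular preimage of $v$, and the component has degree one. If all are zero, the component has degree at most two. It is then a punctured neighbourhood of $0$ on which $h$ is bounded, which is impossible. Thus every component of $W\cap h^{-1}(D')$ is mapped conformally onto $D'$. No such component can contain the tail of the given path. □

## 3 | THE NONCONVERGENCE THEOREM

**Theorem 1** (Nonconvergence theorem). *Let $d\ge4$, and let $T$ be a superlinear method each of whose steps is exponential or satisfies Assumption 1. Then, for all $p$ in a nonempty open subset of $\mathbb C^d$, the map $T_p$ has an attracting cycle that contains no root of $p$. Moreover, $T$ fails to converge to a root on a nonempty open set of pairs $(p,z_0)$, so it is not generally convergent.*

The proof occupies the rest of this section.

***Reduction to a line of polynomials.*** Let $q\ge2$ be the generic order of $T$ at a root. Call $p$ *good* if the following conditions hold.

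(a) In every step, the poles of $S(p,\cdot)$ move holomorphically, with constant orders, when $p$ is perturbed. They are essential singularities, and the step is holomorphic in $(p,z)$ at all other points above $p$.

(b) The roots are simple. Along the orbit of each root $a$, all steps are holomorphic in $(p,z)$, and $T_p(z)=a+\kappa(z-a)^q+\cdots$ with $\kappa\ne0$.

(c) The property in Assumption 1 holds at $p$ for every nonexponential step.

The polynomials that are not good form a thin set. For (a), recall that the indeterminacy set of a meromorphic function has codimension at least two. For (b), apply the identity theorem on the connected manifold of pairs $(p,a)$ with $p(a)=0$, after removing, one step at a time, the proper analytic subsets where a step is undefined.

By Sard's theorem we can fix distinct $a_2,\dots,a_d$ such that

$$p_t(z)=(z-t)(z-a_2)\cdots(z-a_d)$$

is good for all but countably many $t$. We call these parameters good. The set $\Lambda$ of parameters satisfying (b) is open and has countable complement.

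Let $X$ be the disjoint union of $m$ spheres, numbered modulo $m$. Let $f_t$ map sphere $i$ to sphere $i+1$ by $\Phi_i(p_t,\cdot)$, so that $f_t^m=T_{p_t}$ on sphere $0$. Let $E\subset\mathbb C\times X$ be the union of the polar curves of the functions $S$. The indeterminacy points of $f$ outside $E$ form a countable set $I$. Put

$$\mathcal D=(\mathbb C\times X)\setminus(E\cup I).$$

An iterate is *defined* at a point if the relevant part of the orbit stays in $\mathcal D$. For $t\in\Lambda$, each root gives a superattracting *root cycle* of $f_t$.

We shall derive a contradiction from the following hypothesis.

**(N)** For no $t\in\Lambda$ does $f_t$ have an attracting cycle in $\mathcal D$ other than the root cycles.

This suffices. An additional attracting cycle persists for nearby $t$, including good ones. By (a), it then persists, with a neighbourhood attracted to it, under all small perturbations of $p$.

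For $t\in\Lambda$, Böttcher's theorem gives a germ $\psi(t,\cdot)$ with

$$T_{p_t}(\psi(t,w))=\psi(t,w^q),\qquad\psi(t,0)=t,\qquad\partial_w\psi(t,0)^{q-1}\kappa(t)=1. \tag{5}$$

It is locally holomorphic in $t$ and unique up to $q-1$ rotations of $w$. Let $\mathcal B\subset\Lambda\times X$ be the open set of points whose orbits stay in $\mathcal D$ and tend to the cycle of the moving root $t$. For $(t,z)\in\mathcal B$ with $z$ in sphere $i$, where $0\le i<m$, put

$$\gamma(t,z)=\left|\psi(t,\cdot)^{-1}\big(f_t^{\,nm-i}(z)\big)\right|^{1/q^n}\qquad(n\text{ large}).$$

The function $\gamma:\mathcal B\to[0,1)$ is well defined and continuous, and $\log\gamma$ is plurisubharmonic.

***Producing attracting cycles.*** A *marked curve* is a parabolic surface $C$ with holomorphic maps $t:C\to\mathbb C$ and $v:C\to X$, such that $t$ is nonconstant and the open set

$$U=\{c\in C:(t(c),v(c))\in\mathcal B\}$$

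is nonempty. It is *level* if $\gamma(t,v)$ is constant on $U$. We write $v_n(c)=f_{t(c)}^n(v(c))$, and we omit the parameter from $f$ when it is clear.

The next lemma plays the role of the shooting lemmas of [10, 11].

**Lemma 2.** *If a marked curve is not level, then uncountably many $c_1\in\partial U$ have the following property. Let $y:V\to X$ be holomorphic on a neighbourhood $V$ of $c_1$, and suppose that $y(c_1)$ is not a Picard value. Then, for some $n$, the equation $v_n=y$ has an isolated solution in $V$ at which $v_n$ is defined.*

*Proof.* Since $U\ne\emptyset$, induction shows that $v_n$ is defined outside a closed countable set $Z_n$. If $\partial U$ were countable, then $U=C\setminus\partial U$ would be parabolic and $\log\gamma(t,v)$ would be constant. So $\partial U$ is uncountable. Take any $c_1\in\partial U\setminus\bigcup Z_n$ for which $t_1=t(c_1)$ is good.

By (F1), $f_{t_1}$ has three repelling cycles that contain no Picard value. Continue them holomorphically in $t$. Let $\beta(t)$ be a point on one of them, with period $k$ and multiplier $\lambda(t)$. Let $L_t:\mathbb D_1\to X$ be a linearizing chart, so that $L_t(0)=\beta(t)$ and $f_t^k(L_t(s))=L_t(\lambda(t)s)$ whenever $|\lambda(t)s|<1$.

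The backward orbit of $y(c_1)$ is infinite in every sphere. By the theorems of Picard and Montel, some iterate $f^{n_0}$ maps a point of $L_{t_1}(\mathbb D_1\setminus\{0\})$ to $y(c_1)$. Shrink $V$ to a small disc. Then there is a disc $Q\Subset\mathbb D_1\setminus\{0\}$ on which $f^{n_0}\circ L_{t(c)}$ is defined, is nonconstant and takes the value $y(c)$, for every $c\in V$. Make the same preparation with $\beta\circ t$ in place of $y$, and do both for all points $\beta$ of the three cycles. We claim:

> (∗) Let $h$ be holomorphic near $c_2\in V$, and let $c_2$ be an isolated solution of $h=\beta\circ t$. Then $c_2$ is a limit of other points, each an isolated solution of $f^n(h)=y$ for some $n$. The same holds with $\beta\circ t$ in place of $y$.

Indeed, write $L_{t(c)}^{-1}(h(c))=\sigma^\nu$ in a local coordinate $\sigma$ centred at $c_2$. Substitute $\sigma=\lambda(t(c_2))^{-l/\nu}s$. As $l\to\infty$, the function $\lambda(t(c))^l\sigma^\nu$ tends locally uniformly to $s^\nu$. Therefore

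$$f^{n_0+lk}(h)\longrightarrow f_{t(c_2)}^{n_0}\big(L_{t(c_2)}(s^\nu)\big)\qquad\text{where }s^\nu\in Q,$$

and Hurwitz's theorem proves (∗).

Let $\tilde v_n$ be $v_n$ with its removable singularities removed. Some $\tilde v_n$ meets one of the three cycles at a point of $V$. Suppose not. By Picard's theorem no $\tilde v_n$ has an isolated singularity in $V$. Every nonempty closed countable set has an isolated point, so each $\tilde v_n$ is holomorphic throughout $V$. The family is then normal. Its convergence to the cycle of the root $t$ extends from $U\cap V$ to $c_1$. Thus $c_1\in U$, which is false.

Fix such an $n$ and a point $\beta$ that is met. Since $V$ meets $U$, we have $\tilde v_n\not\equiv\beta\circ t$. Consider the isolated solutions in $V$ of the equations $f^{n'}(\tilde v_n)=\beta\circ t$, with $n'\ge0$. They form a nonempty set which, by (∗), has no isolated points. Its closure is uncountable, so it is not contained in $Z_n$. At one of its points outside $Z_n$, apply (∗) to $h=v_{n+n'}$ with the target $y$. □

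Picard values cannot be avoided in general: for (2), the essential singularity $0$ is one. The next lemma reaches points close to them without a large derivative.

Let $C$ be a connected Riemann surface, and let $t:C\to\mathbb C$ and $y:C\to X$ be holomorphic, with $t$ nonconstant. Call $y$ *special* if, at all good parameters, $y(c)$ is a critical point or an essential singularity of $f_{t(c)}$. Holomorphic maps $z_j$ *approach $y$ regularly* near $c_1$ if, in a Möbius coordinate and uniformly near $c_1$,

$$z_j-y=\varepsilon_j\,(h+o(1)).$$

Here $\varepsilon_j\to0$ are nonzero constants and $h$ is holomorphic without zeros.

**Lemma 3.** *Let $y$ be special. For all but countably many $c_1\in C$ the following holds. If $z_j$ approach $y$ regularly near $c_1$, then, along a subsequence and on a smaller neighbourhood of $c_1$, there are holomorphic maps $y_j\to y^*$ and integers $n_j\ge0$ such that*

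$$f^{n_j}(y_j)=z_j,\qquad\|(f^{n_j})'(y_j)\|\le1,$$

*and $y^*(c_1)$ is not a Picard value.*

*Proof.* We may assume that $t(c_1)$ is good. Choose one essential singularity in each sphere, holomorphically near $c_1$. These functions and $y$ will be called *base points*. Use Möbius coordinates in which they are finite.

Suppose that a base point $b$ is a Picard value at $c_1$. By (c), the preceding step $\Phi$ is exponential. Let $e$ be the chosen pole of its function $S$, of order $\mu$. Write $R=A/B$, where $A$ and $B$ are coprime polynomials in $(t,z,u)$. After excluding finitely many $t$, they remain coprime as polynomials in $u$ at $t=t(c_1)$, and their quotient still depends on $u$.

At $c_1$, the polynomial $A-bB$ contains only one power of $u$. Otherwise it would have a root $u=\alpha(z)$ that is a nonzero Puiseux series at $e$ and is not a root of $B$. In the coordinate $x=S$, the equation $\exp S=\alpha$ reads $x=2\pi in+O(\log|x|)$. By Rouché's theorem it has a solution for every large $n$, so $b$ would have infinitely many preimages.

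The coefficients of $A-bB$ are holomorphic in $c$. Excluding countably many $c_1$, we therefore have $A-bB=a(c,z)u^k$ for all $c$ near $c_1$. If $k>0$, coprimality gives $B|_{u=0}\not\equiv0$, and we put $x=-S$. If $k=0$, then $B$ has positive degree in $u$, and we put $x=S$. In either case there is an integer $l\ge1$ such that, in a sector at $e$ on which $|\arg x|<\pi/4$ and $|x|$ is large,

$$\log\frac1{\Phi-b}=lx+O(\log|x|). \tag{6}$$

The estimate is uniform near $c_1$, once we exclude the countably many $c_1$ at which a relevant leading Laurent coefficient at $e$ vanishes. By Cauchy's estimate, the $x$-derivative of the left side is bounded in a smaller sector.

Fix a large constant $K_0$. Say that a holomorphic map $z(c)$ has *depth $M$ at $b$* if some branch of $\log(1/(z-b))$ differs from the real number $M$ by at most $K_0$ on our neighbourhood. If $M\ge M_0$, with $M_0$ large in terms of $K_0$, then (6) and Rouché's theorem give a holomorphic preimage $\hat z(c)$ of $z(c)$ with $x=M/l+O(\log M)$. Consequently

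$$\log\frac1{\hat z-e}=\frac{\log M}{\mu}+O(1),\qquad\|f'(\hat z)\|=O\big(M^2\exp(-M)\big)\le1 .$$

The bound for the term $O(1)$ does not depend on $K_0$ when $M_0$ is large enough. We may thus choose $K_0$ so that $\hat z$ has depth $\mu^{-1}\log M$ at $e$, for all the finitely many base points concerned.

We may also assume that $z_j$ has depth $-\log|\varepsilon_j|$ at $y$. Pull it back as long as the current base point is a Picard value at $c_1$ and the depth is at least $M_0$. Call the result $y_j$.

If the chain of base points reaches one that is not a Picard value, it does so after a number of steps independent of $j$. Then $y_j$ tends to that base point, which we take as $y^*$.

Otherwise the final depth lies between $\mu_{\max}^{-1}\log M_0$ and $M_0$, where $\mu_{\max}$ is the largest of the pole orders. A subsequence converges by Montel's theorem. At $c_1$ its limit lies in a punctured neighbourhood of an essential singularity. For large $M_0$, this neighbourhood contains none of the finitely many Picard values. □

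**Lemma 4.** *Assume (N). Let $(C,t,v)$ be a marked curve and let $y:C\to X$ be special. Suppose that near every point of $C$ there are maps $z_j$ approaching $y$ regularly, at which $f$ is defined, such that uniformly*

$$f(z_j)\to v,\qquad\|f'(z_j)\|\to0 .$$

*Then the marked curve is level.*

*Proof.* Otherwise choose $c_1$, with good parameter, to which both Lemmas 2 and 3 apply. Since $c_1\in\partial U$ and the basins of the roots are open, $v(c_1)$ is not on a root cycle. The same is true for all $c$ near $c_1$.

Take $y_j\to y^*$ from Lemma 3. Lemma 2 gives an isolated solution $c^*$ of $v_n=y^*$ close to $c_1$. By Hurwitz's theorem, $f^{n+1}(z_j)=y_j$ at points $c_j\to c^*$. Thus $z_j(c_j)$ is periodic, and the derivative of the return map has norm at most

$$\|f'(z_j)\|\;\|(f^n)'(f(z_j))\|\;\|(f^{n_j})'(y_j)\|\longrightarrow0 .$$

For large $j$ the cycle is attracting. It passes arbitrarily close to $v(c^*)$, so it is not a root cycle. This contradicts (N). □

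***Singular values in the basin.*** On a curve $S(p_t,z)=x$, the quantities $H(S)$ and $H'(S)$ are constant. Hence, for $x$ outside a countable set, $\Phi$ and $\partial_z\Phi$ agree on this curve with rational functions of $(t,z)$ whose degrees are bounded independently of $x$. There is therefore an integer $N$ with the following property.

**(A)** On each such curve, both $(t,\Phi)$ and $(t,\partial_z\Phi)$ satisfy nontrivial polynomial equations of degree at most $N$ in each variable.

By passing to a limit, the statement for $(t,\Phi)$ holds for every $x\in\mathbb C$.

Consider the irreducible algebraic curves in $\mathbb C\times X$, of degree at most $N$ in each variable, on whose intersection with $\mathcal B$ the function $\gamma$ is constant. Let $\mathcal A\subset\mathcal B$ be the union of these intersections. The space of curves of bounded degree is compact and $\gamma$ is continuous, so $\mathcal A$ is closed in $\mathcal B$.

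Call a curve *vertical* if $t$ is constant on it. Near a good parameter the critical set of $f$ has no vertical component, because the steps are nonconstant there.

**Lemma 5.** *Assume (N). For each nonvertical irreducible component of the critical set in $\mathcal D$, the function $\gamma$ is constant on the corresponding critical values that lie in $\mathcal B$. For all but finitely many components, these critical values belong to $\mathcal A$.*

*Proof.* Fix a step. Blow up the indeterminacy points of $S$ in $\widehat{\mathbb C}\times\widehat{\mathbb C}$, so that $x=S$ becomes a holomorphic map from a compact surface to the sphere. Let $\Sigma$ be the preimage of $\mathbb C$. The map $x:\Sigma\to\mathbb C$ is proper, and $t$, $z$, $\Phi$ and $\partial_z\Phi$ are meromorphic on $\Sigma$.

The critical set lies in the union of the zero and polar divisors of $z$, $\Phi$ and $\partial_z\Phi$. An irreducible component of these divisors is either a compact curve in a fibre of $x$ or a finite branched cover of $\mathbb C$. Only finitely many are of the second kind, because a generic fibre meets the divisors in a finite set.

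The normalization $C$ of a critical component is obtained from one of these curves by removing a closed countable set. So $C$ is parabolic. Let $y:C\to X$ be the critical point and put $v=f(y)$. If $(t,v)$ meets $\mathcal B$, Lemma 4 applies with $z_j=y+1/j$ in a Möbius coordinate, and the curve is level. For components in a fibre of $x$, property (A) gives the last assertion. □

Let $\Gamma$ be the finite set of values of $\gamma$ arising from the excepted components. An *asymptotic value* of $f_t$ is a limit of $f_t$ along a path tending to an essential singularity.

**Lemma 6.** *Assume (N). For all but countably many $t_0$, every asymptotic value $v_0$ of $f_{t_0}$ with $(t_0,v_0)\in\mathcal B$ satisfies $\gamma(t_0,v_0)\in\Gamma$ or $(t_0,v_0)\in\mathcal A$.*

*Proof.* Take $t_0$ good and outside the exceptional sets of Lemma 3 for the components of $E$. If $(t_0,v_0)$ is a limit of critical values, Lemma 5 gives the result. Otherwise, let $\overline\Delta\times\overline D\subset\mathcal B$ be an arbitrarily small closed bidisc centred at $(t_0,v_0)$ and containing no critical value. Since $\mathcal A$ is closed in $\mathcal B$, it suffices to show that it meets this bidisc.

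Let $e(t)$ be the essential singularity concerned. Use Möbius coordinates in which $e(t_0)$ and $v_0$ are finite, and write $S=\sigma(t)(z-e(t))^{-\mu}(1+\cdots)$. Lemma 1 gives points tending to $e(t_0)$ at which $f_{t_0}\to v_0$ and $f_{t_0}'\to0$. Perturb them slightly so that the curves $S=x_j$ through them avoid $I$ and satisfy (A). Following these curves gives functions

$$z_j=e+\varepsilon_j\big(\sigma^{1/\mu}+o(1)\big),\qquad\varepsilon_j^{\,\mu}=1/x_j .$$

Let $C$ be the Riemann surface of the algebraic function $(e,\sigma^{1/\mu})$, with finitely many points removed. We identify $\overline\Delta$ with a sheet of $C$. On any compact subset of $C$, the functions $z_j$ are defined for large $j$ and approach $e$ regularly. Put

$$w_j=f(z_j),\qquad g_j=f'(z_j).$$

By (A), these functions are constant or have uniformly bounded valence.

On $Y_j=\{t\in\Delta:w_j(t)\in D\}$, the function $g_j$ is holomorphic and has no zeros. Consider the component containing $t_0$ of $\{t\in Y_j:|g_j(t)|<2|g_j(t_0)|\}$. By the minimum principle, its closure $K_j$ meets $\partial Y_j$. Thus $K_j$ is a continuum with the following properties:

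- it contains $t_0$;
- $g_j\to0$ uniformly on it, and $w_j(K_j)\subset\overline D$;
- it meets $\partial\Delta$, or $w_j(K_j)$ meets $\partial D$.

Pass to a subsequence for which $K_j\to K$ and $w_j(K_j)\to K'$ in the Hausdorff metric.

*Case 1: $K$ is not a point.* By (F2), after removing finitely many more points from $C$, we may assume that $w_j\to v$ and $g_j\to g$ locally uniformly. On the infinite set $K\cap C$ we have $g=0$ and $v\in\overline D$. Hence $g\equiv0$, and $(C,t,v)$ is a marked curve. By Lemma 4 it is level. By (A), it is algebraic of degree at most $N$ in each variable. Therefore $\mathcal A$ meets the bidisc.

*Case 2: $K=\{t_0\}$.* Now $K'$ joins $v_0$ to $\partial D$. The graphs $G_j$ of $(w_j,g_j)$ in $\Delta\times\widehat{\mathbb C}\times\widehat{\mathbb C}$ have bounded area. By (F3), we may assume that they converge to an analytic curve $G$. This curve contains $\{t_0\}\times K'\times\{0\}$, so it contains the whole line $\{t_0\}\times\widehat{\mathbb C}\times\{0\}$.

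Apply Lemma 3 to $z_j$ at $t_0$, obtaining $y_j\to y^*$. The backward orbit of $y^*(t_0)$ is infinite in every sphere. We can therefore choose $w^*$ and $n$ with $f_{t_0}^n(w^*)=y^*(t_0)$, such that $(t_0,w^*,0)$ lies on this line and on no other component of $G$.

The function $f_t^n(w)-y^*(t)$ has an isolated zero on $G$ at that point. By the minimum principle, $f_t^n(w)-y_j(t)$ has zeros on $G_j$ tending to it. At these zeros, $z_j$ is periodic and $g_j\to0$. As in Lemma 4, the cycles are attracting for large $j$. They pass arbitrarily close to $e(t_0)$, so they are not root cycles. Thus Case 2 contradicts (N). □

***Proof of Theorem 1.*** Assume (N). Let $\mathcal G$ be the set of good parameters to which Lemma 6 applies. Its complement is countable, so $\mathcal G$ is connected. For $t\in\mathcal G$, let $\rho(t)$ be the supremum of the radii $r\le1$ for which $\psi(t,\cdot)$ extends to a univalent map $\mathbb D_r\to\widehat{\mathbb C}$.

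The functional equation in (5) holds throughout $\mathbb D_{\rho(t)}$. It holds outside a closed countable set by the identity theorem. If the orbit of some $\psi(t,w)$ met an essential singularity within $m$ steps, the left side would take a dense set of values near $w$, which is impossible. In particular, the image of $\psi(t,\cdot)$ lies in the basin of $t$ and omits $a_2,a_3,a_4$.

*Step 1: $\rho$ is continuous on $\mathcal G$.* The maps $\psi(t,\cdot)$ omit three values, so Montel's and Hurwitz's theorems give upper semicontinuity.

For lower semicontinuity, let $r<r'<\rho(t_0)$. In the chart $\psi(t_0,\cdot)$, the map $T_{p_t}$ is uniformly close to $w^q$ on $\overline{\mathbb D}_{r'}$ when $t$ is close to $t_0$. It maps this disc into itself, and by Rouché's theorem its fixed point has no other preimage there. The usual product formula then defines the Böttcher coordinate on the whole disc, close to the identity. Its inverse is univalent on $\mathbb D_r$ and holomorphic in $(t,w)$.

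*Step 2: if $\rho=\rho(t_0)<1$, the disc is obstructed by a singular value.* We adapt the classical argument in [16, §9]. Put $\psi_i=f^i\circ\psi$. The map $\psi_m(t,w)=\psi(t,w^q)$ is holomorphic and locally univalent in $w$ near every point $(t_0,w_0)$ with $|w_0|=\rho$.

Suppose that $\psi_{i+1}$ extends in this way near $(t_0,w_0)$, and put $v_0=\psi_{i+1}(t_0,w_0)$. Then $(t_0,v_0)\in\mathcal B$, and $\gamma(t_0,v_0)$ equals $\rho$ or $\rho^q$. The cluster set of $\psi_i(t_0,w)$ as $w\to w_0$ within $\mathbb D_\rho$ is connected. It consists of preimages of $v_0$ and essential singularities, so it is countable. Hence it is a single point $y_0$. If $y_0$ is neither a critical point nor an essential singularity, a local inverse of $f$ extends $\psi_i$ in the same way.

If this worked for all $i=m-1,\dots,0$ and all $w_0$, then $\psi=\psi(t_0,\cdot)$ would extend locally univalently to some $\mathbb D_r$ with $\rho<r<\rho^{1/q}$. This extension would be univalent. Indeed, $\psi(w)=\psi(w')$ implies $w'^q=w^q$. The same applies to nearby pairs, so the identity theorem gives $w'=\omega w$ for a root of unity $\omega$ with $\psi(\omega\,\cdot)\equiv\psi$. Since $\psi'(0)\ne0$, we get $\omega=1$. Univalence on $\mathbb D_r$ contradicts the definition of $\rho$.

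Hence, for some $i$ and $w_0$, the point $y_0$ is critical or is an essential singularity.

*Step 3: $\rho$ takes only countably many values in some interval $(0,\rho_1)$.* If $y_0$ is critical, Lemma 5 leaves only countably many possibilities for $\rho$. If $y_0$ is an essential singularity, then $v_0$ is an asymptotic value. By Lemma 6, it remains to treat the case $(t_0,v_0)\in\mathcal A$.

Put $k=i+1$, and use $(t,w)\mapsto(t,\psi_k(t,w))$ as a chart at $(t_0,v_0)$. On the algebraic curve through this point, $\gamma$ is constant, so $|w|$ is constant. The curve is therefore locally the line $w=w_0$. Let $\mathcal W_k(t,w)$ be the Wronskian, with respect to $t$, of the functions

$$t^a\psi_k(t,w)^b,\qquad0\le a,b\le N .$$

Along the line $w=w_0$, either $\psi_k=\infty$ or $\mathcal W_k=0$.

Suppose first that $\mathcal W_k\not\equiv0$. Since $\Lambda$ is connected, all our local extensions of $\psi_k$ are continuations of at most $q-1$ fixed germs. By the Poincaré–Volterra theorem, the Riemann domains of these germs are second countable. The zeros of $\mathcal W_k$ and the poles of $\psi_k$ on these domains have countably many irreducible components. Thus only countably many values $w_0$ can occur.

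Suppose now that $\mathcal W_k\equiv0$. On a small bidisc, the listed functions are then linearly dependent over the meromorphic functions of $w$. So there is a nontrivial relation

$$P(t,\psi_k(t,w),w)=0, \tag{7}$$

where $P$ is a polynomial in its first two arguments, with coefficients holomorphic in a fixed disc $\mathbb D_r$, $r<1$. By continuation in $t$, relation (7) holds near $(t_0,0)$ for every $t_0\in\Lambda$, up to a rotation of $w$. Dividing by a power of $t-t_0$, we may assume that $P(t_0,\cdot,\cdot)\not\equiv0$. Hence $\psi_k(t_0,\cdot)$ continues to a holomorphic map on a finite branched cover $\mathcal R$ of $\mathbb D_r$.

Near $0$ we have $f^m\circ\psi_k(w)=\psi_k(w^q)$. Therefore $P(t_0,f^m\circ\psi_k,w^q)=0$ on $\mathcal R$, wherever the iterate is defined. It follows that $f^m\circ\psi_k$ has a limit at every point of $\mathcal R$. By Picard's theorem, none of its $m$ steps meets an essential singularity.

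In particular, $f^{m-1}\circ\psi_k$ is holomorphic on $\mathcal R$ and omits the essential singularities. This map continues $\psi_i(t_0,w^q)$. If $\rho<r^q$, the radial limit $y_0$ is one of its values, which is a contradiction. So this last case cannot occur for $\rho<r^q$. There are finitely many $k$, and Step 3 follows.

*Step 4: the contradiction.* The function $\rho$ is positive and continuous on the connected set $\mathcal G$. If its infimum were $0$, it would take all sufficiently small positive values, contrary to Step 3. Hence $\rho\ge\rho_0>0$ on $\mathcal G$.

For $j=3,4$, the function $(\psi-a_2)/(\psi-a_j)$ is univalent on $\mathbb D_{\rho_0}$ and omits $0$ and $\infty$. Koebe's one-quarter theorem gives

$$\rho_0\,|a_2-a_j|\,|\partial_w\psi(t,0)|\le4\,|t-a_2|\,|t-a_j|\qquad(t\in\mathcal G).$$

By (5), the two holomorphic functions

$$\frac1{\kappa(t)\,\big((t-a_2)(t-a_j)\big)^{q-1}},\qquad j=3,4,$$

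are bounded on $\mathcal G$, and hence on $\Lambda$. Since $\Lambda$ is parabolic, both are nonzero constants. Their quotient shows that $\big((t-a_3)/(t-a_4)\big)^{q-1}$ is constant. This is false, because $a_3\ne a_4$ and $q\ge2$. Thus (N) fails, and the theorem is proved. □

## 4 | EXAMPLES AND CONCLUSIONS

Formulas (2) and (3) are single exponential steps with $R=zu$. They are superlinear at simple nonzero roots, so Theorem 1 applies to them and to their compositions with Newton steps. The restriction to nonzero roots is necessary: for $p(z)=z$, formula (2) is $z\mapsto z\exp(-1)$. For the same reason, the convergence theorem in [3] cannot hold at all solutions with zero components. This does not affect our definition of a superlinear method, which concerns almost every polynomial.

A second family consists of the weight-function methods

$$T_p(z)=z-\frac{p(z)}{p'(z)}\,\Theta\!\left(\frac{p(z)p''(z)}{p'(z)^2}\right),\qquad\Theta(0)=1 .$$

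The weights

$$\exp(x/2),\qquad\frac{\exp x-1}{x},\qquad1+\tfrac12\sin x,\qquad1+\tan(x/2)$$

give exponential steps, since each is rational in $x$ and one exponential. Theorem 1 applies without further conditions to these methods and to all their finite compositions. For any other transcendental meromorphic weight, it applies under Assumption 1.

The main content of the theorem is that the choice of formula does not matter. Fix $d\ge4$, use any rational functions of the coefficients, and compose as many exponential steps as desired. If the resulting method is superlinear, it has a loop that attracts an open set of starting points and survives perturbation of the polynomial. The nonholomorphic operation of conjugation permits general convergence [6], but exponential steps of this kind do not.

The result has four limits.

1. Each step calls one special function, at one argument, and passes only its output to the next step. With two independent exponentials in a step, our proof that the critical curves are parabolic is no longer available.
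2. Superlinear convergence is used to define $\gamma$. McMullen's theorem for rational methods needs no such hypothesis.
3. We do not know whether Assumption 1 can be removed for nonexponential steps. It is used only in Lemma 3.
4. The theorem concerns complex polynomials and one complex iterate. Its proof gives no bound on the period of the attracting cycle.
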